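# A Sharp One-Third Threshold for Approximating Diffusion Steps by Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A short step of reverse diffusion is often identified with the optimal transport map from the noisy law $\rho*\mathcal N(0,\epsilon I)$ to the data law $\rho$. We determine the accuracy of this identification at the level of Jacobians. On a ball where $\rho$ is smooth and positive, the Hessian of the Brenier potential equals $I+\frac\epsilon2\nabla^2\log\rho$ up to $O(\epsilon^{(1+3s)/2})$. Here $s\in[0,1]$ is the Hölder exponent of $\log\rho$ in the rest of space, measured in a way that allows unbounded and disconnected supports. The exponent is optimal for every $s$ in every dimension $d\ge2$. In particular, Lipschitz regularity away from the ball suffices for an error of order $\epsilon^2$, and first-order agreement with the score is guaranteed exactly when $s>1/3$. Below this threshold, distant oscillations can make the transport map expand in a region where the data are exactly Gaussian.

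## 1 INTRODUCTION

Diffusion models generate data by following a probability flow ODE whose velocity is a multiple of the score (Song et al., 2021). To study where this flow separates nearby samples, one can replace each short step by an optimal transport (OT) map and use regularity theory for the Monge–Ampère equation. Conclusions about Lipschitz constants then require the two steps to have nearly the same Jacobian.

**The Hessian comparison** Theorem 1 of *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models*, cited below as [CR], asserts such an estimate. For a positive density in $\mathcal C^4(\mathbb R^d)$, it bounds the local $\mathcal C^\alpha$ distance between the Hessians of the Brenier potential and a "heat potential" by $C\epsilon^2$. The constant is said to depend only on local bounds for the density. The estimate is then used to link mode splitting to Lipschitz constants.

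**The role of distant data** At small noise the score is local, but optimal transport is not. We show that no constant depending only on local bounds can give the rate $\epsilon^2$. We then find the correct rate as a function of the regularity of the data elsewhere.

**Our contributions**

- We prove the Hessian comparison with error $\epsilon^{(1+3s)/2}$ under a global Hölder condition of exponent $s$ (Theorem 1). The rate $\epsilon^2$ needs one global derivative instead of four, and the support may be disconnected. The rate $\epsilon^{1/2}$ needs no global regularity.
- For each $s\in(0,1)$ and $d\ge2$, we construct one density that attains this rate for all small $\epsilon$ (Theorem 2).
- For $s>1/3$, we obtain the first-order asymptotics of the local Lipschitz constant of the OT step, including its growth in valleys between modes. For $s<1/3$, we show that larger expansion can occur in a ball containing no valley.

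## 2 THEORETICAL ANALYSIS

### 2.1 NOTATION

Throughout, $\rho$ is a probability measure on $\mathbb R^d$ with finite second moment. We identify measures with their densities where these exist. Set
$$\gamma_t=\mathcal N(0,tI),\qquad \rho_t=\rho*\gamma_t,\qquad \ell_t=\log\rho_t,\qquad \ell=\log\rho .$$
The balls $B_r,B_{2r},\dots$ share an arbitrary fixed center, and $B(x,R)$ is the ball with center $x$. We fix $\alpha\in(0,1)$. We write $A:A'$ for the Frobenius product and $\asymp$ for two-sided bounds up to constants.

### 2.2 DIFFUSION STEPS AND TRANSPORT STEPS

The probability flow ODE is $\dot x_t=-\frac12\nabla\ell_t(x_t)$. Formally, its backward step from time $\epsilon$ to time $0$ is, to first order, the gradient of the heat potential
$$U_\epsilon(x)=\tfrac12|x|^2+\tfrac\epsilon2\ell(x).$$
The transport step is the Brenier map $T_\epsilon=\nabla\Phi_\epsilon$, where $\Phi_\epsilon$ is convex and $(T_\epsilon)_\#\rho_\epsilon=\rho$.

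In [CR] the term $\frac\epsilon2\ell$ has the opposite sign. The sign above is the correct one for this direction of transport: for $\rho=\gamma_1$ we have $\nabla^2\Phi_\epsilon=(1+\epsilon)^{-1/2}I$.

### 2.3 GLOBAL HÖLDER REGULARITY SETS THE LOCAL ERROR

We keep local hypotheses of the kind used in [CR].

**Assumption 1.** *On $B_{2r}$, the measure $\rho$ has a density with $\rho\ge m>0$ and $\|\rho\|_{\mathcal C^{2,\alpha}(B_{2r})}\le C_0$.*

For $s\in(0,1]$, define the *Hölder radius* $R_s(x)$ as the largest $R\in(0,1]$ such that $\rho$ has a positive density on $B(x,R)$ with
$$|\ell(y)-\ell(z)|\le(|y-z|/R)^s\qquad\text{for all }y,z\in B(x,R).$$
Set $R_s(x)=0$ if there is no such $R$. The function $R_s$ is $1$-Lipschitz, because the condition passes to smaller balls inside $B(x,R)$.

**Assumption 2 (exponent $s$).** *If $s\in(0,1]$, then $\int(|x|^2+R_s^{-16})\,d\rho\le M$. If $s=0$, nothing is required.*

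**Example 1.** Let $w$ be globally $s$-Hölder. Assumption 2 holds in the following cases.

- $\rho\propto e^{-V+w}$, where $\nabla V$ has polynomial growth and $\rho$ has all moments. Here $R_s\ge c(1+|x|)^{-k}$ for some $k$. With $s=1$, this covers finite Gaussian mixtures and all noisy marginals of compactly supported data.
- $\rho\propto e^w\operatorname{dist}(x,\Omega^c)^\beta$, where $\beta\ge16$ and $\Omega$ is any bounded open set, connected or not. Here $R_s\ge c\operatorname{dist}(x,\Omega^c)$.

The main estimate is proved in Appendix A.2.

**Theorem 1.** *Let $s\in[0,1]$ and suppose Assumptions 1 and 2 hold. There are $C,\epsilon_0>0$, depending only on $d,\alpha,s,r,m,C_0$ and, if $s>0$, on $M$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

1. *We have $\Phi_\epsilon\in\mathcal C^{2,\alpha}(B_r)$ and*
$$\|\nabla^2\Phi_\epsilon-\nabla^2U_\epsilon\|_{L^\infty(B_r)}\le C\big(\epsilon^{(1+3s)/2}+\epsilon^{1+\alpha/2}\big).\tag{1}$$
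2. *If $\|\rho\|_{\mathcal C^4(B_{2r})}\le C_0$, the term $\epsilon^{1+\alpha/2}$ can be dropped. If $\|\rho\|_{\mathcal C^{4,\alpha}(B_{2r})}\le C_0$, then*
$$\|\nabla^2\Phi_\epsilon-\nabla^2U_\epsilon\|_{\mathcal C^\alpha(B_r)}\le C\epsilon^{(1+3s)/2}.\tag{2}$$
3. *If $s=1$ and $\|\rho\|_{\mathcal C^{4,\alpha}(B_{2r})}\le C_0$, then, uniformly on $B_r$ as $\epsilon\downarrow0$,*
$$\epsilon^{-2}(\nabla^2\Phi_\epsilon-\nabla^2U_\epsilon)\longrightarrow\nabla^2\Big(\tfrac18\Delta\ell+\tfrac3{16}|\nabla\ell|^2\Big).$$

For $s>1/3$ the error in (1) is $o(\epsilon)$. This gives a two-sided form of the mode-splitting principle of [CR].

**Corollary 1.** *Under Assumptions 1 and 2 with $s>1/3$,*
$$\operatorname{Lip}(T_\epsilon;B_r)=1+\frac\epsilon2\sup_{B_r}\lambda_{\max}(\nabla^2\ell)+O\big(\epsilon^{(1+3s)/2}+\epsilon^{1+\alpha/2}\big).$$
*In particular, if $v\ne0$, $x\pm v\in B_r$ and $\rho(x\pm v)\ge e^\eta\rho(x)$, then $\operatorname{Lip}(T_\epsilon;B_r)\ge1+\epsilon\eta/|v|^2-o(\epsilon)$.*

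*Proof.* By convexity, $\operatorname{Lip}(T_\epsilon;B_r)=\sup_{B_r}\lambda_{\max}(\nabla^2\Phi_\epsilon)$, so (1) gives the first claim. The second follows from
$$2\eta\le\ell(x+v)+\ell(x-v)-2\ell(x)\le|v|^2\sup_{B_r}\lambda_{\max}(\nabla^2\ell).\qquad\square$$

### 2.4 DISTANT OSCILLATIONS ATTAIN THE BOUND

The next two results are proved in Appendix A.3.

**Theorem 2.** *Let $d\ge2$, let $s\in(0,1)$, and let $D$ be an open ball. There is a positive density $\rho$ that satisfies Assumption 2 with exponent $s$, is a constant multiple of $e^{-|x|^2/2}$ outside $D$, and has the following properties. Whenever $\overline{B_{2r}}\cap\overline D=\emptyset$,*
$$\|\nabla^2\Phi_\epsilon-\nabla^2U_\epsilon\|_{L^\infty(B_r)}\asymp\epsilon^{(1+3s)/2}\qquad\text{for all small }\epsilon.\tag{3}$$
*If also $s<1/3$ and $0\in B_r$, there is $c>0$ such that $\operatorname{Lip}(T_\epsilon;B_r)\ge1+c\,\epsilon^{(1+3s)/2}$ for all small $\epsilon$.*

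The endpoint exponents are optimal too. For $s=1$ take $\rho=\gamma_1$, and for $s=0$ let $s\downarrow0$ in Theorem 2. The second term in (1) is also needed (Remark 1).

Qualitative smoothness cannot replace Assumption 2.

**Corollary 2.** *Let $d\ge2$ and $\beta>1/2$. There are $\epsilon_n\downarrow0$ and positive densities $\rho^{(n)}\in\mathcal C^\infty(\mathbb R^d)$, equal on $B_{2r}$ to $c_ne^{-|x|^2/2}$ with $c_n\asymp1$, whose potentials satisfy*
$$\epsilon_n^{-\beta}\big\|\nabla^2\Phi^{(n)}_{\epsilon_n}-\nabla^2U^{(n)}_{\epsilon_n}\big\|_{L^\infty(B_r)}\to\infty .$$

Taking $\beta<1$ shows that the estimate of [CR], with its purely local constant, fails for either choice of sign.

## 3 METHODS

Write
$$h=\sqrt\epsilon,\qquad\mu=\rho_\epsilon,\qquad\Phi_\epsilon=\tfrac12|x|^2+u,\qquad\bar u=\tfrac12\int_0^\epsilon\ell_t\,dt .$$

**Outline** We test the relation $(T_\epsilon)_\#\mu=\rho$ against a solution of $-\operatorname{div}(\mu\nabla G)=f$, where $f$ is supported in the ball. The maximum principle bounds $G$ everywhere, so no global Poincaré inequality is needed. At scale $h$, the log-density oscillates by about $a=h^s$. The displacement then has size $ha$, and $\nabla^2G$ has size $a/h$. Linearizing the transport relation therefore costs $ha^3=\epsilon^{(1+3s)/2}$.

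The heat flux appears to produce a larger error, of size $ha^2$. The next identity shows that this quadratic part is a divergence, so integration by parts gains the missing factor $a$.

**Decomposition of the heat flux** Let $\iint$ denote $\int_0^\epsilon dt\int_0^{(\epsilon-t)/2}d\tau$, so that $\iint1=\epsilon^2/4$. Put
$$q_t=\ell_t-\ell_\epsilon,\qquad\varphi=\ell_{t+\tau},\qquad\psi=\ell_{\epsilon-\tau}.$$
Let $\dot\varphi=\frac12(\Delta\varphi+|\nabla\varphi|^2)$, and define $\dot\psi$ likewise. The heat equation gives $\partial_\tau\varphi=\dot\varphi$ and $\partial_\tau\psi=-\dot\psi$. Define
$$
\begin{aligned}
P&=\tfrac12\int_0^\epsilon(e^{q_t}-1-q_t)\,dt+\tfrac12\iint\Big[(\varphi-\psi)\dot\psi+\tfrac12\nabla\varphi\cdot\nabla\psi\Big],\\
\Sigma&=\tfrac14\iint\big[\nabla\varphi\otimes\nabla\psi+\nabla\psi\otimes\nabla\varphi\big],\\
Q&=\tfrac12\nabla\ell_\epsilon\int_0^\epsilon(e^{q_t}-1-q_t)\,dt-\tfrac14\iint\big[|\nabla\varphi|^2\nabla\psi+|\nabla\psi|^2\nabla\varphi\big].
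\end{aligned}
$$

**Lemma 1.** *On any open set where $\ell$ is locally $s$-Hölder, $s>0$, we have in the sense of distributions*
$$\frac1{2\mu}\int_0^\epsilon\nabla\rho_t\,dt=\nabla(\bar u+P)-\operatorname{div}\Sigma+Q.\tag{4}$$

*Proof.* For each $t>0$,
$$\nabla\rho_t/\mu=e^{q_t}\nabla\ell_t=\nabla(\ell_t+e^{q_t}-1-q_t)+(e^{q_t}-1-q_t)\nabla\ell_\epsilon+q_t\nabla\ell_\epsilon .$$
The field $(\varphi-\psi)\nabla\psi$ equals $q_t\nabla\ell_\epsilon$ at $\tau=0$ and vanishes at $\tau=(\epsilon-t)/2$. Its derivative in $\tau$ is
$$\dot\varphi\nabla\psi+\dot\psi\nabla\varphi-\nabla\big[(\varphi-\psi)\dot\psi\big].$$
Insert the definitions of $\dot\varphi$ and $\dot\psi$, and use
$$\Delta\varphi\nabla\psi+\Delta\psi\nabla\varphi=\operatorname{div}(\nabla\varphi\otimes\nabla\psi+\nabla\psi\otimes\nabla\varphi)-\nabla(\nabla\varphi\cdot\nabla\psi).$$
Integrating in $\tau$ and $t$ gives (4). The integrals converge locally uniformly, since locally $|\ell_t|\le C$ and $|\nabla\ell_t|\le Ct^{(s-1)/2}$. $\square$

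**A one-dimensional profile** The lower bound needs a profile for which the cubic terms do not average to zero. Let $p$ be a periodic Hölder function on $\mathbb R$, let $p_t=p*\gamma_t$, and let $\langle\cdot\rangle$ denote the mean over a period. With $W=\frac12\int_0^\epsilon p_t'\,dt$, define
$$\mathcal A[p]=\tfrac12p_\epsilon'W^2+\tfrac14p_\epsilon'\int_0^\epsilon(p_t-p_\epsilon)^2dt-\tfrac14\iint\big[(p_{t+\tau}')^2p_{\epsilon-\tau}'+(p_{\epsilon-\tau}')^2p_{t+\tau}'\big].$$

**Lemma 2.** *Let $s\in(0,1)$ and $p^{[n]}(y)=\sum_{k\ge n}5^{-ks}\big(\cos(5^ky)+\sin(2\cdot5^ky)\big)$. With $\omega_k=e^{-25^k\epsilon/2}$,*
$$\langle\mathcal A[p^{[n]}]\rangle=-\frac18\sum_{k\ge n}5^{-k(1+3s)}\,\omega_k(1+\omega_k)(1-\omega_k)^3 .\tag{5}$$
*In particular, $\kappa_\epsilon:=-\langle\mathcal A[p^{[0]}]\rangle\asymp h^{1+3s}$ for $h\le1$.*

*Proof.* First let $p$ be general. Since $W'=p_\epsilon-p$, the first term of $\mathcal A[p]$ has mean $\langle pp_\epsilon W\rangle-\langle p_\epsilon^2W\rangle$. The second has mean $\frac14\int_0^\epsilon\langle p_t^2p_\epsilon'+p_\epsilon^2p_t'\rangle dt$.

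For $X=p_{t+\tau}$ and $Y=p_{\epsilon-\tau}$, the heat equation and integration by parts give
$$\partial_\tau\langle X^2Y'-Y^2X'\rangle=-\langle X'^2Y'+Y'^2X'\rangle .$$
Hence the third term, with its sign, has mean $-\frac14\int_0^\epsilon\langle p_t^2p_\epsilon'-p_\epsilon^2p_t'\rangle dt$. The last two means add up to $\langle p_\epsilon^2W\rangle$, so
$$\langle\mathcal A[p]\rangle=\langle p\,p_\epsilon W\rangle .$$

Now take $p=p^{[n]}$. The only relations $n_1+n_2=n_3$ among its frequencies are $5^k+5^k=2\cdot5^k$, so different values of $k$ do not interact. With $z=5^ky$ and $\omega=\omega_k$, the $k$th parts of $p_\epsilon$ and $W$ are
$$5^{-ks}(\omega\cos z+\omega^4\sin2z),\qquad5^{-k(1+s)}\big(-(1-\omega)\sin z+\tfrac12(1-\omega^4)\cos2z\big).$$
Since $\langle\cos^2z\cos2z\rangle=\langle\cos z\sin z\sin2z\rangle=\frac14$, the $k$th contribution is $5^{-k(1+3s)}$ times
$$\tfrac18\omega(1-\omega^4)-\tfrac14(\omega+\omega^4)(1-\omega)=-\tfrac18\omega(1+\omega)(1-\omega)^3 .$$
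This proves (5). The summands are positive and at most $C5^{-k(1+3s)}\min\{1,(5^kh)^6\}$, which gives the upper bound on $\kappa_\epsilon$. The summand with $5^kh\in[1,5)$ gives the lower bound. $\square$

## 4 RELATED WORK

The estimate we correct and sharpen is Theorem 1 of [CR], which also proposes Schauder estimates for comparing the potentials. Along absolutely continuous curves of measures, rescaled OT displacements converge in $L^2$ to the velocity at almost every time (Ambrosio et al., 2008, Proposition 8.4.6). This gives no information at a rough initial time. González-Sanz & Sheng (2024) prove differentiability of Brenier potentials in $\mathcal C^{2,\alpha}$ along $\mathcal C^1$ curves of $\mathcal C^{1,\gamma}$ densities, bounded below on bounded uniformly convex domains. Goldman et al. (2021) give a quantitative harmonic approximation of the displacement for rough measures.

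Liang (2025b) expands $T_\epsilon$ to all orders in dimension one. In higher dimensions, Liang (2025a) constructs denoisers that match moments and approximately solve the Monge–Ampère equation, assuming four or six global derivatives. The coefficient in part 3 of Theorem 1 agrees with his second-order denoiser. Our addition there is that the true Brenier Hessian has this expansion under Lipschitz global regularity. The exact flow map is in general not optimal (Tanana, 2021; Lavenant & Santambrogio, 2022), and multimodality is known to force large Lipschitz constants for whole generators (Salmona et al., 2022). We are not aware of an earlier appearance of the rate $\epsilon^{(1+3s)/2}$ or the threshold $1/3$ for this problem.

Several tools are borrowed. The stability argument in Lemma 5 goes back to Ambrosio (see Gigli, 2011; Balakrishnan & Manole, 2025). It is used with a flow as competitor, for bounded scores, in [NT]. The localization in Lemma 6 follows Figalli & Kim (2010). Our test functions are in the spirit of Tartar's method in homogenization, and tangential differentiation is standard for laminates (Chipot et al., 1986). A cubic flux bound matched by a lacunary example is the pattern behind Onsager's exponent $1/3$ for the Euler equations (Constantin et al., 1994; Eyink, 1994).

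## 5 DISCUSSION

Above exponent $1/3$, the expansion of an OT step reflects the local curvature of the log-density, as the mode-splitting picture requires. Below $1/3$, it can be dominated by oscillations elsewhere in the data. A large Jacobian of the OT step is then not evidence of a nearby valley.

Our results concern a single step, and the constants depend on the dimension. The moment exponent $16$ in Assumption 2 is not optimized. Measures with jumps or singular parts outside the ball are in general covered only by the case $s=0$. Finding their exact rates, perhaps through a Besov version of Assumption 2, remains open.

## A PROOFS FROM SECTION 2

Throughout, $h$ is small enough in terms of the parameters of Theorem 1. Put $b=\nabla u$, so that
$$\|b\|_{L^2(\mu)}=W_2(\mu,\rho)\le\sqrt d\,h.\tag{6}$$
Assumption 1 gives $\mu\ge c>0$ on $B_{2r}$. We call $f$ *admissible* if $f\in\mathcal C_c^\infty(B_{3r/2})$, $\int f=0$ and $\|f\|_{\mathcal C^1}\le1$.

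Split $\rho$ with a smooth cutoff that is supported in $B_{2r}$ and equals $1$ near $\overline{B_{15r/8}}$. The outer part contributes an exponentially small amount to $\rho_t$ and its derivatives on $B_{15r/8}$. Standard convolution estimates for the inner part show that, on this ball, $\ell_t$ is bounded in $\mathcal C^{2,\alpha}$ and
$$\|\ell_t-\ell\|_{\mathcal C^{1,\alpha}}\le Ct^{1/2},\qquad\|\ell_t-\ell\|_{\mathcal C^2}\le Ct^{\alpha/2}.\tag{7}$$
Under the $\mathcal C^4$ and $\mathcal C^{4,\alpha}$ hypotheses they give, respectively,
$$\|\ell_t-\ell\|_{\mathcal C^2}\le Ct,\qquad\|\ell_t-\ell\|_{\mathcal C^{2,\alpha}}\le Ct.\tag{8}$$

### A.1 A FORMULA FOR THE NONLOCAL ERROR

**The good region** Let $s>0$ and set
$$R=R_s,\qquad a=(h/R)^s,\qquad\lambda=h^{s/3},\qquad N=3d+6 .$$
For $\sigma\in(0,1]$, call $x$ *$\sigma$-regular* if $R_\sigma(x)\ge h^{1/2}$ and $\rho(x)\ge h^{N+1}$. Define
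$$K_0=\{R\ge\lambda,\ \rho\ge h^N\},\qquad K_j=\{\operatorname{dist}(\cdot,K_0)\le j\lambda/10\}\quad(1\le j\le5),\qquad E=\mathbb R^d\setminus K_1 .$$
The sets $K_j$ are closed. They are bounded because $\rho(B(x,\lambda))\ge ch^N\lambda^d$ for each $x\in K_0$. Assumption 1 gives $B_{7r/4}\subset K_0$.

If $x\in K_5$, then $R(x)\ge\lambda/2$ and $h^N/e\le\rho(x)\le C\lambda^{-d}$. Since $\lambda\ge h^{1/3}$, every point of $B(x,R(x)/2)$ is $s$-regular. By Lemma 3,
$$\mu\asymp\rho\asymp\rho(x),\qquad R\asymp R(x),\qquad|\bar u|\le Ch^2\log(1/h)\qquad\text{on }B(x,R(x)/2).\tag{9}$$

Markov's inequality, with a split at $|x|=h^{-3}$, gives
$$\rho(K_0^c)\le M\lambda^{16}+Mh^6+Ch^{N-3d}\le C\lambda^{16}.$$
Adding the Gaussian tail $\gamma_\epsilon(|z|>\lambda/10)$, and using (9), we get
$$\mu(E)\le C\lambda^{16},\qquad\int_{K_5}R^{-4}\,d\mu\le C.\tag{10}$$

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $K_2$, is supported in $K_3$, and satisfies $|\nabla^k\chi|\le C\lambda^{-k}$ for $k\le2$. Put $b_0=\nabla(\chi\bar u)$. The lemmas in Appendix B use only the material up to this point.

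**Proposition 1.** *Let $s\in(0,1]$, let $f$ be admissible, and let $G$ be given by Lemma 4. On $K_1$ define*
$$\mathcal E=\nabla(\mu\nabla G):\Sigma+\mu\nabla G\cdot Q-\mu\int_0^1(1-\theta)\,\nabla^2G(x+\theta\nabla\bar u):(\nabla\bar u\otimes\nabla\bar u)\,d\theta .$$
*Then*
$$\int f(u-\bar u)=\int fP+\int_{K_1}\mathcal E+O(h^{1+3s}\lambda^{1/2}).\tag{11}$$
*Moreover, $|\int fP|\le Ch^{2+2s}$, and every Borel set $S\subset K_1$ satisfies*
$$\int_S|\mathcal E|\le Ch^{1+3s}\Big(\int_SR^{-4}\,d\rho\Big)^{1/2}.\tag{12}$$

*Proof.* Let $\tilde G=\chi G$ and $J=\mu\nabla\tilde G$. Write
$$\mathcal T(z)=\tilde G(x+z)-\tilde G(x)-\nabla\tilde G(x)\cdot z .$$
We compute $\int\tilde G\,d(\rho-\mu)$ in two ways. The transport relation gives the left side below. The heat equation gives $\frac12\int_0^\epsilon\int\nabla\tilde G\cdot\nabla\rho_t\,dx\,dt$, which Lemma 1 turns into the right side:
$$\int J\cdot b+\int\mathcal T(b)\,d\mu=\int\big[-(\bar u+P)\operatorname{div}J+\nabla J:\Sigma+J\cdot Q\big].\tag{13}$$

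Put $L=h^{s-1}\lambda^{-5/2}$. Lemma 3, and Lemma 4 with $\sigma=5s/6$, give
$$|\nabla^2\tilde G|\le CL,\qquad|J|\le C\mu/\lambda,\qquad|\nabla J|\le C\mu L .$$
We make three replacements in (13), using $h^s=\lambda^3$.

First, the equation for $G$ can be tested with $u$, by (6). Lemmas 4 and 5 then give
$$\Big|\int fu-\int J\cdot b\Big|=\Big|\int\nabla\big((1-\chi)G\big)\cdot b\,d\mu\Big|\le C\lambda^7h^{1+s}=Ch^{1+3s}\lambda .$$

Second, $|\mathcal T(b)-\mathcal T(b_0)|\le CL(|b|+|b_0|)|b-b_0|$. By Lemma 5, the $\mu$-integral of this is at most $CLh^{2+3s}=Ch^{1+3s}\lambda^{1/2}$.

Third, on $E$ both $\mu|\mathcal T(b_0)|$ and the integrand on the right of (13) are bounded by $C\mu Lh^2\log(1/h)$. This follows from (9), Lemma 3 and $|b_0|\le h$. By (10), their integrals over $E$ are $O(h^{1+3s}\lambda^{15/2}\log(1/h))$.

On $K_1$ we have $-\operatorname{div}J=f$ and $b_0=\nabla\bar u$, and the segment $[x,x+b_0]$ lies in the interior of $K_2$. Taylor's formula now yields (11). Since $R\ge c$ on $B_{3r/2}$, Lemma 3 bounds $\int fP$.

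For (12), Lemmas 3 and 4 give $|\mathcal E|\le C\mu h^2a^2\Gamma$, where
$$\Gamma=|\nabla^2G|+\int_0^1|\nabla^2G(x+\theta b_0)|\,d\theta+h^{s-1}R^{-2}.$$
The maps $x\mapsto x+\theta b_0(x)$ are uniformly bi-Lipschitz by Lemma 5. They send $K_1$ into $K_2$, and by (9) they change $\mu$ by a bounded factor there. Thus Lemma 4 and (10) give $\|\Gamma\|_{L^2(K_1,\mu)}\le Ch^{s-1}$. The Cauchy–Schwarz inequality proves (12). $\square$

### A.2 PROOF OF THEOREM 1

**Bounding the Hessian difference** Every admissible $f$ satisfies
$$\Big|\int f(u-\bar u)\Big|\le Ch^{1+3s}.$$
For $s>0$, this follows from Proposition 1 and $2+2s\ge1+3s$. For $s=0$, it follows from (6), the Poincaré inequality on $B_{3r/2}$, and $|\bar u|\le C\epsilon$ on that ball.

Lemma 6 and $\epsilon^2\le\epsilon^{(1+3s)/2}$ now give
$$\|\nabla^2(u-\bar u)\|_{\mathcal C^\alpha(B_r)}\le C\Big(\epsilon^{(1+3s)/2}+\int_0^\epsilon\|\ell_t-\ell\|_{\mathcal C^{1,\alpha}(B_{3r/2})}\,dt\Big).\tag{14}$$
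By definition,
$$\nabla^2\Phi_\epsilon-\nabla^2U_\epsilon=\nabla^2(u-\bar u)+\tfrac12\int_0^\epsilon\nabla^2(\ell_t-\ell)\,dt.\tag{15}$$
Parts 1 and 2 follow from (7) and (8), since the $\mathcal C^2$ norm controls the $\mathcal C^{1,\alpha}$ norm.

**The second-order term** Let $s=1$ and fix an admissible $f$. We claim that $\int_{K_1}\mathcal E=o(\epsilon^2)$. The open set $\{R>0\}$ has full $\rho$-measure. By (12), it therefore suffices to prove $\int_S\mathcal E=o(\epsilon^2)$ for each fixed compact $S\subset\{R>0\}$.

For small $h$, a fixed compact neighborhood of $S$ lies in $K_0$. On it, Lemma 4 bounds $\nabla G$ in $L^\infty$ and $\nabla^2G$ in $L^2$.

The function $\ell$ is differentiable at almost every $x\in S$. Write $g=\nabla\ell$. At such points, the kernel formula in the proof of Lemma 3 gives $\nabla\ell_t\to g$ and $\ell_t-\ell=o(\sqrt t)$. Hence, boundedly and almost everywhere on $S$,
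$$\mu\to\rho,\qquad\epsilon^{-1}\nabla\bar u\to\tfrac12g,\qquad\epsilon^{-2}\Sigma\to\tfrac18g\otimes g,\qquad\epsilon^{-2}Q\to-\tfrac18|g|^2g .$$

For each fixed $\phi\in L^2(S)$ we also have
$$\int\phi\,\big[\nabla^2G(x+\theta b_0)-\nabla^2G(x)\big]\,dx\to0\qquad\text{uniformly in }\theta\in[0,1].$$
For smooth $\phi$ supported near $S$, this follows by a change of variables, because $b_0\to0$ in $\mathcal C^1$. The general case follows by density.

Expanding $\nabla(\mu\nabla G)=\mu(\nabla^2G+\nabla\ell_\epsilon\otimes\nabla G)$, we obtain
$$\epsilon^{-2}\int_S\mathcal E=\frac18\int_S\Big[\nabla^2G:g\otimes g+|g|^2g\cdot\nabla G-|g|^2g\cdot\nabla G-\nabla^2G:g\otimes g\Big]d\rho+o(1).$$
The bracket vanishes, which proves the claim.

Uniformly on $B_{3r/2}$,
$$\epsilon^{-2}P\to\tfrac1{16}|\nabla\ell|^2,\qquad\epsilon^{-2}\big(\bar u-\tfrac\epsilon2\ell\big)\to\tfrac18(\Delta\ell+|\nabla\ell|^2).$$
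Apply (11) to multiples of $f=\partial_{ij}\phi$, with $\phi\in\mathcal C_c^\infty(B_r)$. This gives part 3 in the sense of distributions. By (2) and the Arzelà–Ascoli theorem, the convergence is uniform. $\square$

**Remark 1.** Let $\rho\propto\exp(-|x|^{2+\alpha})$ and center the balls at $0$. Both assumptions hold with $s=1$. Here $\nabla^2\ell(0)=0$ and $\nabla^2\ell_t(0)=-(c+o(1))t^{\alpha/2}I$ with $c>0$. By (7) and (14), $\nabla^2(u-\bar u)=O(\epsilon^{3/2})$. So (15) has size exactly $\epsilon^{1+\alpha/2}$ at the origin.

### A.3 PROOFS OF THEOREM 2 AND COROLLARY 2

**The density** Let $p=p^{[0]}$ be the profile of Lemma 2. The functions $p^{[n]}$ are bounded in $\mathcal C^s$ uniformly in $n$, because $\sum_k5^{-ks}\min\{1,5^k|z|\}\le C|z|^s$. Fix a nonzero $\zeta\in\mathcal C_c^\infty(D)$ with $\zeta\ge0$, and set
$$\xi=\delta\zeta,\qquad\rho(x)\propto\exp\big(-\tfrac12|x|^2+\xi(x)p(x_1)\big).$$
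Then $R_s\ge c/(1+|x|)$, so Assumption 2 holds. The upper bound in (3) follows from Theorem 1.

We choose $\delta>0$ as follows. The function $g_0(x)=\int_0^{x_1}e^{y^2/2}dy$ solves $\operatorname{div}(e^{-|x|^2/2}\nabla g_0)=0$. Let $D'$ be the ball concentric with $D$ of twice the radius, and let $g\in g_0+H_0^1(D')$ solve $\operatorname{div}(\rho\nabla g)=0$. Testing both equations with $g-g_0$ gives $\|\nabla(g-g_0)\|_{L^2(D')}\le C\delta$. Since $\partial_1g_0>0$, we can fix $\delta$ so small that
$$\int\xi^3\partial_1g\,d\rho>0.\tag{16}$$

Fix $B_r$ as in the theorem and an admissible $f$. We evaluate $\int_{K_1}\mathcal E$ up to $o(h^{1+3s})$.

**The contribution outside $D$** On $K_1\setminus D$ we have $|x|^2\le C\log(1/h)$ and $R_1(x)\ge c/(1+|x|)$. These points are therefore $1$-regular, and Lemma 3 gives
$$|\Sigma|+|\nabla\bar u|^2+|Q|\le Ch^4(1+|x|)^3,\qquad|\nabla\ell_\epsilon|\le C(1+|x|).$$
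Lemma 4 with $\sigma=s$ then yields $\int_{K_1\setminus D}|\mathcal E|\le Ch^{3+s}=o(h^{1+3s})$.

**The contribution of $D$** For small $h$, a fixed neighborhood of $\overline D$ lies in $K_0$. Let $\nu=\min\{s,1-s\}$. Uniformly for $x\in D$ and $z\in\mathbb R^d$,
$$\rho(x+z)/\rho(x)=1+\xi(x)\big(p(x_1+z_1)-p(x_1)\big)+O(|z|^{s+\nu}).$$
Integrating against $\gamma_t$ and $\nabla\gamma_t$ gives
$$q_t=\xi(p_t-p_\epsilon)+O(h^{s+\nu}),\qquad\nabla\ell_t=\xi p_t'e_1+O(t^{(s+\nu-1)/2}).\tag{17}$$
In particular, $\nabla\bar u=\xi We_1+O(h^{1+s+\nu})$, and every entry of $\Sigma$ other than $\Sigma_{11}$ is $O(h^{2+2s+\nu})$.

Near $\overline D$ we have $\operatorname{div}(\mu\nabla G)=0$. The coefficient $\mu$ is bounded below and bounded in $\mathcal C^s$, so $G$ is bounded in $\mathcal C^{1,s}$. For $i\ge2$, the function $\partial_i\mu=(\partial_i\rho)*\gamma_\epsilon$ is also bounded in $\mathcal C^s$, and
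$$\operatorname{div}(\mu\nabla\partial_iG)=-\operatorname{div}(\partial_i\mu\,\nabla G).$$
The divergence-form Schauder estimate bounds $\partial_iG$ in $\mathcal C^{1,s}$ on a smaller neighborhood of $\overline D$. Thus every entry of $\nabla^2G$ except $\partial_{11}G$ is $O(1)$. The equation then gives
$$\partial_1(\mu\,\partial_1G)=O(1),\qquad\partial_{11}G=-\partial_1\ell_\epsilon\,\partial_1G+O(1).\tag{18}$$

Since $|\nabla(\mu\nabla G)|\le Ch^{s-1}$, it follows that
$$\nabla(\mu\nabla G):\Sigma=O(h^{2+2s}+h^{1+3s+\nu})=O(h^{1+3s+\nu}).$$
The product $\partial_1\ell_\epsilon\,\partial_1G$ has gradient $O(h^{s-2})$, and $|\nabla\bar u|\le Ch^{1+s}$. So (17) and (18) imply
$$\nabla^2G(x+\theta\nabla\bar u)=-\xi(x)\,p_\epsilon'(x_1)\,\partial_1G(x)\,e_1\otimes e_1+O(h^{s-1+\nu}).$$
Inserting (17) into $Q$ as well, we obtain
$$\mathcal E=\mu\,\xi^3\,\partial_1G\;\mathcal A[p](x_1)+O(h^{1+3s+\nu})\qquad\text{on }D.$$

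**Averaging** The weight $w=\mu\xi^3\partial_1G$ is supported in $D$ and bounded in $\mathcal C^s$. Fix $n$. Since $p-p^{[n]}$ is Lipschitz,
$$\mathcal A[p]=\mathcal A[p^{[n]}]+O_n(h^{2+2s}).$$
The function $\mathcal A[p^{[n]}]$ has period $2\pi5^{-n}$ and is bounded by $Ch^{1+3s}$, uniformly in $n$. By (5), its mean is $-\kappa_\epsilon+O_n(h^6)$. Averaging over periods gives
$$\int w\,\mathcal A[p]=-\kappa_\epsilon\int w+O(5^{-ns}h^{1+3s})+O_n(h^{2+2s}).$$
Let $h\to0$ and then $n\to\infty$. Since $s<1$, Proposition 1 gives
$$\kappa_\epsilon^{-1}\int f(u-\bar u)=-\int\xi^3\partial_1G\,d\mu+o(1).\tag{19}$$

**The limiting Hessian** In the Hilbert space $\mathcal H$ of Lemma 4, define $H_\epsilon$ by
$$\int\nabla H_\epsilon\cdot\nabla v\,d\mu=\int\xi^3\partial_1v\,d\mu\qquad\text{for all }v\in\mathcal H.$$
Taking $v=G$ shows that $\int\xi^3\partial_1G\,d\mu=\int fH_\epsilon$.

Modulo constants, $H_\epsilon$ is bounded in $H^1_{\rm loc}$. Every sequence $\epsilon\to0$ therefore has a subsequence along which $H_\epsilon$ converges weakly to a solution $H$ of
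$$\operatorname{div}(\rho\nabla H)=\partial_1(\rho\xi^3)\quad\text{in }\mathbb R^d.\tag{20}$$
By (8), (15) and (19), along this subsequence
$$\kappa_\epsilon^{-1}(\nabla^2\Phi_\epsilon-\nabla^2U_\epsilon)\to-\nabla^2H\tag{21}$$
in distributions on $B_r$. By (2), the convergence is uniform.

**The limit is not zero** Outside $\overline D$, equation (20) reads $\Delta H=x\cdot\nabla H$, so $H$ is real analytic there. This exterior region is connected because $d\ge2$.

Suppose $\nabla^2H=0$ on $B_r$. Then $H$ is affine outside $\overline D$, and the equation forces it to be constant there. Subtract that constant. Now test the equation for $g$ with $H$, and test (20) with $g$ times a cutoff equal to $1$ near $\overline D$. This gives
$$0=\int\nabla g\cdot\nabla H\,d\rho=\int\xi^3\partial_1g\,d\rho,$$
contradicting (16). So no subsequential limit in (21) vanishes. Since $\kappa_\epsilon\asymp\epsilon^{(1+3s)/2}$, the lower bound in (3) follows.

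**Expansion without a valley** Let $s<1/3$ and $0\in B_r$. Suppose a limit $H$ were convex on $B_r$. Then $v=\Delta H=x\cdot\nabla H$ would satisfy
$$v\ge0,\qquad v(0)=0,\qquad\Delta v-x\cdot\nabla v-2v=0 .$$
The strong maximum principle would give $v=0$, and hence $\nabla^2H=0$ on $B_r$, which we have excluded. So $\nabla^2H$ has a negative eigenvalue somewhere in $B_r$.

We have $\nabla^2U_\epsilon=(1-\epsilon/2)I$ on $B_r$ and $\epsilon=o(\kappa_\epsilon)$. Thus (21) shows that $(\operatorname{Lip}(T_\epsilon;B_r)-1)/\kappa_\epsilon$ has a positive limit along the subsequence. The original sequence was arbitrary, so Theorem 2 is proved. $\square$

*Proof of Corollary 2.* Take the density above with $(1+3s)/2<\beta$ and $\overline D\cap\overline{B_{2r}}=\emptyset$. Truncating the series for $p$ gives smooth positive densities that converge to $\rho$ in $L^1$ and have the required form on $B_{2r}$.

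Fix a small $\epsilon$. By (6), their Brenier potentials have gradients bounded in $L^2_{\rm loc}$. Modulo constants, a subsequence converges locally uniformly to a convex function, and the gradients converge almost everywhere. The limiting gradient pushes $\rho_\epsilon$ to $\rho$, so it equals $T_\epsilon$ by uniqueness of the Brenier map.

The $L^\infty$ norm is lower semicontinuous under distributional convergence. Hence a sufficiently long truncation retains half of the lower bound in (3). Choose one for each $\epsilon_n$. $\square$

## B SUPPORTING LEMMAS

**Lemma 3** (Heat estimates). *Let $x$ be $\sigma$-regular and put $a_t=(\sqrt t/R_\sigma(x))^\sigma$. At $x$, for $0<t\le\epsilon$,*
$$|\ell_t-\ell|+\sqrt t\,|\nabla\ell_t|+t\,|\nabla^2\ell_t|\le Ca_t .$$
*Consequently,*
$$|\nabla\bar u|\le Cha_\epsilon,\qquad|\nabla^2\bar u|\le Ca_\epsilon,\qquad|P|+|\Sigma|\le Ch^2a_\epsilon^2,\qquad|Q|\le Cha_\epsilon^3 .$$

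*Proof.* For $k\le2$,
$$\nabla^k\rho_t(x)-\mathbf 1_{k=0}\,\rho(x)=\int\nabla^k\gamma_t(x-y)\,\big(\rho(dy)-\rho(x)\,dy\big).$$
On $B(x,R_\sigma(x))$ we have $|\rho(y)-\rho(x)|\le C\rho(x)(|x-y|/R_\sigma(x))^\sigma$. This region contributes at most $C\rho(x)t^{-k/2}a_t$.

Outside it, $|x-y|\ge t^{1/4}$. Both the supremum and the integral of $|\nabla^k\gamma_t|$ over that region are at most $Ct^{(N+3)/2}\le Ct\min\{1,\rho(x)\}$. Its contribution is therefore at most $C\rho(x)t\le C\rho(x)a_t$.

Since $a_t\le h^{\sigma/2}$ is small, we may pass to logarithms. The remaining bounds follow by integration, using $\epsilon-\tau\ge\epsilon/2$ and $\int_0^\epsilon t^{\sigma-1}dt=\epsilon^\sigma/\sigma$. $\square$

**Lemma 4** (The dual problem). *Let $s>0$, and let $\mathcal H$ be the Hilbert space of $v\in H^1_{\rm loc}(\mathbb R^d)$ with $\nabla v\in L^2(\mu)$, modulo constants. For each admissible $f$ there is a smooth $G\in\mathcal H$ with $|G|\le C$ and*
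$$\int\nabla G\cdot\nabla v\,d\mu=\int fv\qquad\text{for all }v\in\mathcal H.$$
*If $0<\sigma\le s$ and $\sigma<1$, then on $K_5$*
$$|\nabla G|\le C/R,\qquad|\nabla^2G|\le C_\sigma h^{\sigma-1}R^{-2}.$$
*Moreover,*
$$\|\nabla^2G\|_{L^2(K_5,\mu)}\le Ch^{s-1},\qquad\|\nabla((1-\chi)G)\|_{L^2(\mu)}\le C\lambda^7 .$$

*Proof.* The Poincaré inequality on $B_{7r/4}$ gives $|\int fv|\le C\|\nabla v\|_{L^2(\mu)}$. The Riesz theorem provides $G$, which is smooth because $\mu$ and $f$ are. Normalize $G$ to have mean zero on $B_{7r/4}$. Interior estimates give $|G|\le C_1$ on $B_{3r/2}$. The functions $(\pm G-C_1)_+$ vanish on the support of $f$, and testing with them shows that $|G|\le C_1$ everywhere.

Testing with $(1-\chi)^2G$ and using (10) gives
$$\int|\nabla((1-\chi)G)|^2d\mu=\int G^2|\nabla\chi|^2d\mu\le C\lambda^{14}.$$

Fix $x\in K_5$ and write $R=R(x)$. On $B(x,R/2)$ we have $[\ell_\epsilon]_{\mathcal C^s}\le CR^{-s}$. For distances above $h$ this follows from $|\ell_\epsilon-\ell|\le Ca$, and for distances below $h$ it follows from $|\nabla\ell_\epsilon|\le Ca/h$. If this ball meets the support of $f$, then $\mu\ge c$ on it by (9). So $|f/\mu|+h|\nabla(f/\mu)|\le C$ on the ball in every case.

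Divide the equation by $\mu(x)$ and rescale by $R$. The divergence-form Schauder estimate (Gilbarg & Trudinger, 2001, Theorem 8.32) gives
$$R\,\|\nabla G\|_{L^\infty}+R^{1+\sigma}[\nabla G]_{\mathcal C^\sigma}\le C_\sigma\qquad\text{on }B(x,R/4).$$
Now $\Delta G=-\nabla\ell_\epsilon\cdot\nabla G-f/\mu$. By Lemma 3,
$$\|\Delta G\|_{L^\infty(B(x,R/4))}+h^\sigma[\Delta G]_{\mathcal C^\sigma(B(x,h))}\le C_\sigma h^{s-1}R^{-2}.$$
On $B(x,h)$, the function $G$ differs from its tangent plane at $x$ by at most $C_\sigma h^{1+\sigma}R^{-2}$. The interior Schauder estimate for the Laplacian on this ball gives the pointwise Hessian bound.

The interior $H^2$ estimate on $B(x,R/4)$ shows that the average of $|\nabla^2G|^2$ over $B(x,R/8)$ is at most $Ch^{2s-2}R^{-4}$. By Vitali's lemma, choose disjoint balls $B(x_i,R(x_i)/40)$ with $x_i\in K_5$ whose fivefold dilations cover $K_5$. Summing with the help of (9) gives
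$$\int_{K_5}|\nabla^2G|^2d\mu\le Ch^{2s-2}\int R^{-4}d\rho\le Ch^{2s-2}.\qquad\square$$

**Lemma 5** (Approximation in $L^2$). *For $s>0$, we have $|b_0|\le h$ and $\|\nabla b_0\|_\infty\to0$ as $h\to0$. Moreover,*
$$\|b\|_{L^2(\mu)}+\|b_0\|_{L^2(\mu)}\le Ch^{1+s},\qquad\|b-b_0\|_{L^2(\mu)}\le Ch^{1+2s}.$$

*Proof.* On $K_3$ we have $a\le C(h/\lambda)^s\to0$. Lemma 3 and (9) give
$$|b_0|\le C\big(ha+h^2\lambda^{-1}\log(1/h)\big),\qquad|\nabla b_0|\le C\big(a+h^2\lambda^{-2}\log(1/h)\big).$$
Since $\lambda\ge h^{1/3}$, the uniform bounds follow. Splitting into $K_1$ and $E$ and using (10) gives $\|b_0\|_{L^2(\mu)}\le Ch^{1+s}$.

We use the probability flow as a competitor. Let $\dot X_t=-\frac12\nabla\ell_t(X_t)$ with $X_\epsilon=x$. For independent $Y\sim\rho$ and $Z\sim\gamma_1$,
$$\nabla\ell_t(x)=-t^{-1/2}\,\mathbb E[Z\mid Y+\sqrt tZ=x],$$
so $\|\nabla\ell_t\|_{L^8(\rho_t)}\le Ct^{-1/2}$.

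A continuous curve of probability measures that solves a continuity equation with a smooth velocity, integrable against the curve, is transported by the characteristics. These exist for almost every starting point (Ambrosio et al., 2008, Proposition 8.1.8). Applying this on each interval $[t,\epsilon]$ gives $(X_t)_\#\mu=\rho_t$. By Minkowski's inequality, $F=\lim_{t\downarrow0}X_t$ exists almost everywhere and
$$F_\#\mu=\rho,\qquad\|F-x\|_{L^8(\mu)}\le Ch .$$

Let $x\in K_1$. While the path stays in $B(x,R(x)/2)$, Lemma 3 gives $|X_t-x|\le Cha(x)$. It therefore never leaves that ball, and
$$|F-x-b_0|\le\tfrac12\int_0^\epsilon|\nabla\ell_t(X_t)-\nabla\ell_t(x)|\,dt\le Cha(x)^2 .$$
On $E$, Hölder's inequality bounds the $L^2(\mu)$ norm of $F-x-b_0$ by $Ch\,\mu(E)^{3/8}\le Ch\lambda^6=Ch^{1+2s}$. With (10), this yields
$$\|F-x-b_0\|_{L^2(\mu)}\le Ch^{1+2s}.$$

The function $\Psi=\frac12|x|^2+\chi\bar u$ satisfies $\frac12I\preceq\nabla^2\Psi\preceq\frac32I$. Hence its Legendre transform $\Psi^*$ satisfies
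$$\tfrac13|y-\nabla\Psi(x)|^2\le\Psi(x)+\Psi^*(y)-x\cdot y\le|y-\nabla\Psi(x)|^2 .$$
Among couplings of $\mu$ and $\rho$, the Brenier coupling minimizes the integral of the middle expression. Comparison with $F$ gives $\|b-b_0\|_{L^2(\mu)}^2\le3\|F-x-b_0\|^2_{L^2(\mu)}$, and the lemma follows. $\square$

**Lemma 6** (From weak bounds to Hessian bounds). *Suppose Assumption 1 holds and $|\int f(u-\bar u)|\le\Theta$ for all admissible $f$. Then $u\in\mathcal C^{2,\alpha}(B_{3r/2})$ and*
$$\|\nabla^2(u-\bar u)\|_{\mathcal C^\alpha(B_r)}\le C(\Theta+\Theta'),\qquad\Theta'=\epsilon^2+\int_0^\epsilon\|\ell_t-\ell\|_{\mathcal C^{1,\alpha}(B_{3r/2})}\,dt .$$

*Proof.* We first bound $\Phi_\epsilon$ in $\mathcal C^{2,\alpha}$. By (6), $\|\nabla\Phi_\epsilon-x\|_{L^2(B_{2r})}\le Ch$. By compactness of convex functions, $\Phi_\epsilon\to\frac12|x|^2$ modulo constants and $\partial\Phi_\epsilon(x)\to\{x\}$, locally uniformly in $B_{2r}$. Both limits are uniform over the measures satisfying Assumption 1. In particular, $\partial\Phi_\epsilon(B_{15r/8})\subset B_{2r}$.

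The slopes that support a convex function at more than one point form a Lebesgue null set, and $\rho$ has a positive density on $B_{2r}$. The transport relation therefore gives
$$|\partial\Phi_\epsilon(S)|=\int_S\frac{\mu}{\rho\circ\nabla\Phi_\epsilon}\,dx\qquad\text{for Borel }S\subset B_{15r/8}.$$
So $\Phi_\epsilon$ is an Alexandrov solution of a Monge–Ampère equation whose right side lies between two positive constants. For $x\in B_{7r/4}$ and $z\in\partial\Phi_\epsilon(x)$, the section
$$\{y:\Phi_\epsilon(y)<\Phi_\epsilon(x)+z\cdot(y-x)+r^2/512\}$$
lies between $B(x,r/20)$ and $B(x,r/10)$.

We use Caffarelli's interior estimates in the following form (Figalli, 2017, Chapter 4). On such a convex set, an Alexandrov solution with affine boundary values and right side between two positive constants has gradient bounded in the $\mathcal C^\beta$ seminorm on $B(x,r/40)$, for some $\beta\in(0,1)$. If the right side is also bounded in $\mathcal C^{\beta'}$ with $0<\beta'<1$, the Hessian is bounded in $\mathcal C^{\beta'}(B(x,r/40))$.

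Since $\mu$ and $\rho$ are uniformly Lipschitz on the relevant balls, we obtain in turn uniform bounds for $u$, modulo constants, in $\mathcal C^{1,\beta}(B_{7r/4})$, $\mathcal C^{2,\beta}(B_{13r/8})$ and $\mathcal C^{2,\alpha}(B_{3r/2})$. The lower bound on the determinant then gives $\nabla^2\Phi_\epsilon\succeq cI$ on $B_{3r/2}$.

Next we linearize. Define
$$\mathcal M(v)=\log\det(I+\nabla^2v)+\ell(x+\nabla v)-\ell_\epsilon,$$
so that $\mathcal M(u)=0$. We have $\|\bar u\|_{\mathcal C^{2,\alpha}}\le C\epsilon$ and $\ell_\epsilon-\ell=\frac12\int_0^\epsilon(\Delta\ell_t+|\nabla\ell_t|^2)dt$. Taylor's formula gives, in $\mathcal C^\alpha(B_{3r/2})$,
$$\mathcal M(\bar u)=\Delta\bar u+\nabla\ell\cdot\nabla\bar u+\ell-\ell_\epsilon+O(\epsilon^2)=\tfrac12\int_0^\epsilon\nabla(\ell-\ell_t)\cdot\nabla\ell_t\,dt+O(\epsilon^2).$$
Thus $\|\mathcal M(\bar u)\|_{\mathcal C^\alpha}\le C\Theta'$. The function $w=u-\bar u$ solves
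$$\Big(\int_0^1(I+\nabla^2\bar u+\theta\nabla^2w)^{-1}d\theta\Big):\nabla^2w+\Big(\int_0^1\nabla\ell(x+\nabla\bar u+\theta\nabla w)\,d\theta\Big)\cdot\nabla w=-\mathcal M(\bar u).$$
This equation is uniformly elliptic, with coefficients bounded in $\mathcal C^\alpha(B_{3r/2})$.

Finally we use the weak bound. Fix $f_0\in\mathcal C_c^\infty(B_r)$ with integral $1$, and subtract a constant from $w$ so that $\int f_0w=0$. Then $|\int fw|\le C\Theta\|f\|_{\mathcal C^1}$ for every $f\in\mathcal C_c^\infty(B_{3r/2})$.

Put $\mathcal S(t)=\|w\|_{\mathcal C^{2,\alpha}(B_t)}$ and let $r\le r_1<r_2\le3r/2$. Comparing $w$ with its mollification at scale $\eta<(r_2-r_1)/2$ gives
$$\|w\|_{L^\infty(B_{(r_1+r_2)/2})}\le C\eta\,\mathcal S(r_2)+C\eta^{-d-1}\Theta .$$
The interior Schauder estimate (Gilbarg & Trudinger, 2001, Theorem 6.2) gives
$$\mathcal S(r_1)\le C(r_2-r_1)^{-3}\big(\|w\|_{L^\infty(B_{(r_1+r_2)/2})}+\Theta'\big).$$
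Choosing $\eta=c(r_2-r_1)^3$ with $c$ small, we get
$$\mathcal S(r_1)\le\tfrac12\mathcal S(r_2)+C(r_2-r_1)^{-3(d+2)}(\Theta+\Theta').$$
For a bounded function $\mathcal S$, this inequality implies $\mathcal S(r)\le C(\Theta+\Theta')$ (Giusti, 2003, Lemma 6.1). $\square$
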